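\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PT}{P_T}
\newcommand{\loc}{\textnormal{loc}}
\newcommand{\Adv}{\textnormal{Adv}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\d}{\,\textnormal{d}}

\begin{document}
\title{A Short Proof of the Characterization\\ of Drift Adversarials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A drift detector that compares time windows can stay silent although the data distribution changes. Hinder, Vaquet, and Hammer characterized these failures by a class of scalar functions of time. We give a simpler proof of their theorem. It treats time points and windows as arguments of the same function, so that one identity decides both whether a mixture drifts and whether the drift is detected. We also make explicit on which data spaces the theorem holds, and we derive the adversarial functions of the three standard windowing schemes from one lemma on moving averages.
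\end{abstract}

\section{Introduction}
\label{sec:intro}
The distribution behind a data stream rarely stays the same for long, a phenomenon called concept drift~\cite{gama,oneortwo}. When a system is monitored, such a change may be the first sign of a fault. It is therefore important to know which changes a given detector will miss.

Many detectors compare the data from two time windows. What they see depends on the choice of the windows~\cite{dilemma}. For instance, a periodic change disappears if each window covers a whole period~\cite{continuous}. Hinder, Vaquet, and Hammer~\cite{source} call drifts that are hidden by the windows \emph{window adversarials}. Their main theorem describes all of them, constructs them as mixtures of two distributions, and tells when there are none. They also compute the answer for fixed, sliding, and growing reference windows.

In this work, we simplify the proofs of~\cite{source}, which are the only ones known to us. Drift is a difference between two time points, and an alarm is a difference between two windows. We handle both in a single computation.

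The remainder is organized in four parts. \cref{sec:setup} fixes the setup. \cref{sec:main} states the theorem, its scope, and its consequences for concrete windows. We then compare the two proofs (\cref{sec:comparison}) and conclude (\cref{sec:conclusion}). Complete proofs follow in the appendix.

\section{Concept Drift and Two-Window Detectors}
\label{sec:setup}
We work with distribution processes~\cite{oneortwo,continuous}. Time $\T$ and data space $(\X,\Sigma_\X)$ are measurable spaces, and $\PT$ is a probability measure on $\T$. Any non-zero $\sigma$-finite measure, such as the Lebesgue measure $\lambda$, is allowed as well. A \emph{distribution process} is a family $\D_t$, $t \in \T$, of probability measures on $\X$ such that
\[
    f_S : t \mapsto \D_t(S)
\]
is measurable for every event $S \in \Sigma_\X$. All functions on $\T$ are assumed measurable. We call $f$ \emph{constant} if $f(s) = f(t)$ for $\PT^2$-almost all $(s,t)$, or equivalently, if $f$ equals some number almost everywhere.

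Two formulations of drift occur in~\cite{source}. The process has \emph{distribution-wise drift} unless $\D_s = \D_t$ for $\PT^2$-almost all $(s,t)$. This is how drift is introduced there, following \cite[Definition~3]{oneortwo}, where $\X = \R^d$. It has \emph{event-wise drift} if some $f_S$ is not constant. This is the form used in the proof in~\cite{source}, and it serves as the definition on general spaces in~\cite[Definition~1]{algorithm}. We cover both.

A \emph{window} is a measurable set $W \subset \T$ with $0 < \PT(W) < \infty$. We extend functions and processes from time points to windows by averaging:
\begin{align}
    f(W) := \frac{1}{\PT(W)} \int_W f \d\PT, \qquad \D_W(S) := f_S(W). \label{eq:mean}
\end{align}
Thus $f(W)$ is a number, and $\D_W$ is the usual mean distribution on $W$. In the limit of infinite sampling rate, the detector given by a set $\W$ of window pairs and a metric $d$ on distributions is~\cite{source}
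\begin{align}
    A(\D_t) = \1\Big[ \sup_{(W_1,W_2) \in \W} d(\D_{W_1},\D_{W_2}) > 0 \Big]. \label{eq:detector}
\end{align}
A \emph{window adversarial} is a process that has drift and satisfies $A(\D_t) = 0$.

\section{Window Adversarials for Drift Detection}
\label{sec:main}
We first consider an arbitrary set $\W$ and then turn to the schemes used in practice.

\subsection{General Windowing Schemes}
The \emph{improper adversarial functions} and the \emph{adversarial functions} of $A$ are
\begin{align*}
    \Adv_0(A) &= \{ f : \T \to [0,1] \mid f(W_1) = f(W_2) \text{ for all } (W_1,W_2) \in \W \}, \\
    \Adv(A) &= \{ f \in \Adv_0(A) \mid f \text{ is not constant} \}.
\end{align*}
Multiplying the first condition by $\PT(W_1)\PT(W_2)$ gives the form used in~\cite{source}.

\begin{theorem}[{\cite[Theorem~1]{source}}]
\label{thm:main}
Let $A$ be as in \cref{eq:detector}. The following hold for event-wise drift on every data space, and for distribution-wise drift whenever $\Sigma_\X$ is countably generated, e.g., for $\X = \R^d$.
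\begin{enumerate}
    \item $A(\D_t) = 0$ if and only if $f_S \in \Adv_0(A)$ for all $S \in \Sigma_\X$.
    \item $\D_t$ is a window adversarial if and only if all $f_S$ lie in $\Adv_0(A)$ and at least one lies in $\Adv(A)$.
    \item Let $f : \T \to [0,1]$ and let $P \neq Q$ be distributions on $\X$. The mixture $\D_t = f(t)P + (1-f(t))Q$ is a window adversarial if and only if $f \in \Adv(A)$.
    \item If $\Adv(A) = \emptyset$, then $A$ detects every drift. The converse holds as soon as there are two different distributions on $\X$.
\end{enumerate}
\end{theorem}
See \cref{app:main} for the proof.

The condition on $\Sigma_\X$ is not spelled out in~\cite{source}, but it holds in the framework~\cite{oneortwo} on which that paper builds. Statements 1 and 3 do not need it. For the guarantee in statement 4 it cannot be omitted:

\begin{proposition}
\label{prop:scope}
There is a data space and a detector $A$ with $\Adv(A) = \emptyset$ that misses a distribution-wise drift.
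\end{proposition}

One may also disregard null sets and require equality for \emph{all} pairs $(s,t)$ in the definitions of constancy and of absence of drift. The two formulations of drift then coincide, and our proof applies unchanged on every data space.

\subsection{Fixed, Sliding, and Growing Reference Windows}
To apply \cref{thm:main} one has to know $\Adv_0(A)$. \cref{tab:adv} lists the three cases found in~\cite{source}. They have a common cause: each scheme forces the moving average $t \mapsto f([t,t+l])$ to be $l$-periodic, and a bounded function with this property is itself $l$-periodic. For unbounded $f$, a term $tq(t)$ with periodic $q$ can occur in addition. It is responsible for the boundary effects reported in~\cite{source}. \cref{app:table} treats both the bounded and the unbounded solutions.

\begin{table}[t]
    \centering
    \caption{The sets $\Adv_0$ from~\cite{source}, for $\PT = \lambda$ and $a,l > 0$. Identities between functions hold almost everywhere.}
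    \label{tab:adv}
    {\small
    \begin{tabular}{llll}
        \toprule
        Reference & $\T$ & $\W$ & Condition on $f : \T \to [0,1]$ \\
        \midrule
        fixed & $\R_{\geq 0}$ & $([0,a],[t,t+l])$, $t \geq a$ & $l$-periodic on $[a,\infty)$ and \\
        & & & $f([a,a+l]) = f([0,a])$ \\[0.3em]
        sliding & $\R$ & $([t-l,t],[t,t+l])$, $t \in \R$ & $l$-periodic \\[0.3em]
        growing & $\R_{\geq 0}$ & $([0,t],[t,t+l])$, $t \geq a$ & $f = f([0,a])$ on $[a,\infty)$ \\
        \bottomrule
    \end{tabular}}
\end{table}

\section{Comparison with the Original Proofs}
\label{sec:comparison}

\paragraph{The main theorem}
The proof in~\cite{source} replaces $d$ by the total variation norm, expands this norm as a supremum over events, and interchanges it with the supremum over window pairs. For mixtures, it argues that $\Adv_0(A)$ is closed under affine substitutions that keep the values in $[0,1]$, and then applies statement 1 event by event. Our proof needs no auxiliary norm, no computation with suprema, and no closure property. Mixtures are settled independently of statement 1 by the identity
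\[
    \D_u - \D_v = (f(u)-f(v))(P-Q),
\]
which is valid for time points and windows alike. It shows at once that the mixture drifts, that the drift is missed, and that $f \in \Adv(A)$ is necessary for the two to happen together. We also justify the passage between the two formulations of drift, which~\cite{source} uses without proof.

Evaluating on events and writing the mixture as $Q + f(P-Q)$ are steps we share with~\cite{source}. A similar splitting into a temporal factor and a factor depending on $P$ and $Q$ underlies the Shape Drift Detector~\cite{shape}.

\paragraph{The windowing schemes}
The original proof of \cref{thm:main} is already elementary, and the larger saving in length concerns \cref{tab:adv}. In~\cite{source}, each row requires solving a recurrence for the primitive of $f$ and recovering $f$ by Lebesgue's differentiation theorem. The sliding case needs a further lemma on limits. We replace these steps by the fact that moving averages commute with shifts. The form $p + tq$ of the solutions, the use of boundedness to exclude $q$, and the use of the running mean and of integration by parts in the growing case are taken from~\cite{source}.

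\section{Conclusion}
\label{sec:conclusion}
Once time points and windows are treated alike, the characterization of window adversarials follows from the linearity of averages. The three standard windowing schemes reduce to a single statement on moving averages. Like the original theorem, these results concern the limiting case and make no claim about sampling error.

\begin{footnotesize}

\end{footnotesize}

\appendix

\section{Proofs}
We use two textbook facts. The second follows from the first by comparing the positive and negative parts of the function on compact intervals.
\begin{itemize}
    \item[(U)] Two probability measures that agree on a generator closed under finite intersections are equal~\cite[Theorem~3.3]{billingsley}.
    \item[(Z)] A locally integrable function on an interval whose integral over every compact subinterval is zero vanishes almost everywhere.
\end{itemize}

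\subsection{Proof of \cref{thm:main}}
\label{app:main}
\begin{proof}
Let $u,v$ be time points or windows. By \cref{eq:mean} we have $\D_u(S) = f_S(u)$, so
\[
    \D_u = \D_v \quad\Longleftrightarrow\quad f_S(u) = f_S(v) \text{ for all } S \in \Sigma_\X.
\]
As $d$ is a metric, $A(\D_t) = 0$ says that the left side holds for all $(u,v) \in \W$. This proves 1, and adding the definition of event-wise drift gives 2.

For the mixture, linearity of averages gives
\[
    \D_u - \D_v = \big(f(u)-f(v)\big)(P-Q), \qquad\text{where } P - Q \neq 0.
\]
On $\W$, this shows that $A(\D_t) = 0$ if and only if $f \in \Adv_0(A)$. On pairs of time points, it shows that $\D_t$ has drift, in either sense, if and only if $f$ is not constant. This proves 3. The two directions of 4 follow from 2 and 3.

It remains to see that the two senses of drift agree if $\Sigma_\X$ has a countable generator, which we may close under finite intersections. By (U), the set $\{(s,t) \mid \D_s \neq \D_t\}$ is then the union of countably many of its subsets $\{(s,t) \mid f_S(s) \neq f_S(t)\}$. Hence it is null if and only if all of these subsets are.
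\end{proof}

The last paragraph is a standard argument. The role of countable generation for notions of drift was already noted in~\cite{continuous}.

\subsection{Proof of \cref{prop:scope}}
We use the classical example of the countable--cocountable $\sigma$-algebra.
\begin{proof}
Let $\T = [0,1]$ with Lebesgue measure and $\W = \{([0,t],[0,1]) \mid 0 < t \leq 1\}$. Every $f \in \Adv_0(A)$ satisfies $\int_0^t \big(f(x) - f([0,1])\big) \d x = 0$ for all $t$, so it is constant by (Z). Thus $\Adv(A) = \emptyset$.

Let $\X = [0,1]$, let $\Sigma_\X$ consist of the countable sets and their complements, and let $\D_t$ be the point mass at $t$. Singletons are events, so $\D_s \neq \D_t$ whenever $s \neq t$, and there is distribution-wise drift. But each $f_S$ is the indicator of a countable or cocountable set, and hence has the same mean on all windows. Therefore $A(\D_t) = 0$.
\end{proof}

\subsection{Proofs of the statements in \cref{tab:adv}}
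\label{app:table}
As in~\cite{source}, we determine the larger set
\[
    \ker \W = \{ f \in L^1_\loc(\T) \mid f(W_1) = f(W_2) \text{ for all } (W_1,W_2) \in \W \},
\]
whose $[0,1]$-valued members form $\Adv_0$. All functions below are locally integrable. Identities between them hold almost everywhere, and hence everywhere if both sides are continuous.

On $I = \R$ or $I = [a,\infty)$ define
\[
    Mf(t) = f([t,t+l]), \qquad \Delta f(t) = \frac{f(t+l)-f(t)}{l}.
\]
We call $f$ \emph{periodic} if $\Delta f = 0$, and its \emph{mean} is then its average over one period. Splitting and shifting the integrals gives
\begin{align}
    Mf(t) - Mf(s) = \int_s^t \Delta f(x) \d x, \qquad \Delta M f = M \Delta f. \label{eq:moving}
\end{align}
The first part of the next lemma is well known, for instance in connection with the one-dimensional Pompeiu problem (cf.~\cite{pompeiu}).

\begin{lemma}
\label{lem:moving}
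Let $f \in L^1_\loc(I)$.
\begin{enumerate}
    \item $Mf$ is constant if and only if $f$ is periodic.
    \item $Mf$ is periodic if and only if $f(t) = p(t) + tq(t)$ with $p,q$ periodic and $q$ of mean zero. In this case $q = \Delta f$, and $q = 0$ if $f$ is bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from the first identity in \cref{eq:moving} and (Z).

By the second identity, $Mf$ is periodic if and only if $M\Delta f = 0$. By part 1, this means that $\Delta f$ is periodic with mean zero. Now $\Delta(tq) = q$ for every periodic $q$. So if $q := \Delta f$ is periodic with mean zero, then $p := f - tq$ is periodic. Conversely, every decomposition as stated has $\Delta f = q$. Finally, for almost all $t$ we have $f(t+nl) = f(t) + nl\,q(t)$ for all $n \in \N$, which is bounded in $n$ only if $q(t) = 0$.
\end{proof}

\begin{proposition}[Fixed reference]
Let $\W = \{([0,a],[t,t+l]) \mid t \geq a\}$. Then $f \in \ker\W$ if and only if $f$ is periodic on $[a,\infty)$ with mean $f([0,a])$.
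\end{proposition}
\begin{proof}
Membership says that $Mf = f([0,a])$ on $[a,\infty)$. Apply part 1 of \cref{lem:moving}.
\end{proof}

\begin{proposition}[Sliding windows]
Let $\W = \{([t-l,t],[t,t+l]) \mid t \in \R\}$. Then $f \in \ker\W$ if and only if $f(t) = p(t) + tq(t)$ with $p,q$ periodic and $q$ of mean zero. A bounded $f$ lies in $\ker\W$ if and only if it is periodic.
\end{proposition}
\begin{proof}
Membership says that $Mf$ is periodic. Apply part 2 of \cref{lem:moving}.
\end{proof}

\begin{proposition}[Growing reference]
Let $\W = \{([0,t],[t,t+l]) \mid t \geq a\}$. For $f \in L^1_\loc(\R_{\geq 0})$, these conditions are equivalent:
\begin{enumerate}
    \item $f \in \ker\W$.
    \item The running mean $c(t) = f([0,t])$ is periodic on $[a,\infty)$.
    \item $f(t) = g(t) + p(t) + tq(t)$, where $q$ is periodic with mean zero, $p(t) = C + \int_0^t q(x) \d x$ for some $C \in \R$, and $g$ vanishes on $[a,\infty)$ and has $\int_0^a g(x) \d x = 0$.
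\end{enumerate}
A bounded $f$ lies in $\ker\W$ if and only if $f = f([0,a])$ on $[a,\infty)$.
\end{proposition}
\begin{proof}
\emph{1. $\Leftrightarrow$ 2.} Since $(t+l)\,c(t+l) = t\,c(t) + l\,Mf(t)$, we have $Mf(t) = c(t)$ if and only if $c(t+l) = c(t)$.

\emph{2. $\Leftrightarrow$ 3.} Assume 2. Then $Mf = c$ is periodic on $[a,\infty)$, so by \cref{lem:moving} the function $q = \Delta f$ is periodic there with mean zero. Extend $q$ periodically from $[a,\infty)$ to $\R_{\geq 0}$. By \cref{eq:moving}, $c$ agrees on $[a,\infty)$ with a function $p$ as in 3. Conversely, every such $p$ is periodic. Hence 2 holds if and only if, for some such $p$,
\[
    \int_0^t f(x) \d x = t\,p(t) \qquad\text{for all } t \geq a.
\]
Integration by parts gives $t\,p(t) = \int_0^t \big(p(x) + xq(x)\big) \d x$. So the display says that $g := f - p - tq$ has $\int_0^t g(x) \d x = 0$ for all $t \geq a$. By (Z), this is the condition on $g$ in 3.

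If $f \in \ker\W$ is bounded, then $q = 0$ by \cref{lem:moving}. Thus $f = g + C$, that is, $f = C = f([0,a])$ on $[a,\infty)$. Conversely, every such function satisfies 3 with $q = 0$.
\end{proof}

\end{document}
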